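\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=0mm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\be}{\bm{\eta}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\br}{\bm{\rho}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\bx}{\bm{\xi}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\allowdisplaybreaks

\title{The Price of Anarchy of Adversarial Regression with Multiple Learners}
\author{Claude}
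\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one attacker manipulates features against many learners at once, the model chosen by each learner changes the data seen by all the others.
The resulting game is nonconvex, and it has been studied through a convex surrogate.
We determine how much $n$ selfish linear regressors lose, relative to a coordinated defense, in the exact game.
The worst case is taken over all datasets, dimensions, attack targets and attack costs.
There is a sharp threshold when the fraction of attacked data reaches $(4/n)^{2/3}$.
Above it, the price of anarchy is infinite.
Below it, the price of anarchy has order $n$ for general convex model classes, and order $n^{2/3}$ for norm-bounded models, where we also find the leading constant.
We then show that overparameterization removes the threshold.
If the data have $2n$ unused feature directions and the norm bound is large enough, every equilibrium and every no-regret outcome is within a factor of the optimum that depends only on the attacked fraction.
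\end{abstract}

\section{Introduction}
\label{sec:introduction}

A spam message or a piece of malware is often written once and sent to many organizations, each of which trains its own predictor.
These predictors jointly shape the attack, so their owners are playing a game with one another.
\citet{Tong18} formalized this game for linear regression.
In their model, $n$ learners choose models, and an attacker then modifies a fraction $\beta$ of the test instances, using one modification against all of them.
The learners' costs are nonconvex, and Tong et al.\ analyze a convex surrogate in their place.
The surrogate is tied to the true cost only by an upper bound with an unspecified additive constant.
This leaves open the question that motivates the model: if every learner defends itself as well as it can, are the learners well defended?

We answer this question for the exact game by finding its \emph{price of anarchy}, the worst ratio between the learners' average loss at an equilibrium and the least average loss they could reach by coordinating.
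Our first contribution is a sharp threshold at $\beta=(4/n)^{2/3}$.
Above it, the price of anarchy is infinite: all learners can be locked into a model with the wrong sign, although a model with zero loss is available.
Below it, the price of anarchy is finite, with a bound that does not depend on the data, the dimension, the attacker's target or the cost of attack.

Our second contribution is the size of the loss below the threshold.
It has order $n$ when the models range over an arbitrary compact convex set.
When they range over a Euclidean ball it has order $n^{2/3}$, and we find the leading constant at every attack rate below the threshold.
For example, the price of anarchy is $(1+o(1))n^{2/3}$ when $\beta=o(n^{-2/3})$.
We also solve the unconstrained case, where the threshold is $3n^{-2/3}$.
Theorem~\ref{thm:main} collects these results.
Equilibria with a loss of order $n^{2/3}$ can be reached by gradient dynamics started at zero.

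Our third contribution is a remedy.
No-regret learners can do even worse than learners at a pure equilibrium: for them the threshold has order $1/n$.
We show that appending $2n$ features which vanish on honest data, and allowing large enough weights, bounds the loss of every no-regret outcome by $O((1-\beta)^{-3})$ times the optimum.
This holds for every $n$ and every $\beta<1$.

\medskip
\noindent{\bf Related Work }
Prediction games between one learner and one attacker were studied by \citet{Bruckner11} and, for regression, by \citet{Grosshans13}.
The case $n=1$, $\beta=1$ of our game can be solved to global optimality \citep{Bishop20,Wang21,Wang22,Wei26}, but the question of efficiency does not arise with one learner.
From \citet{Tong18} we use only the model and the formula for the attacker's best response.

The game is also an instance of multiplayer performative prediction \citep{Perdomo20,Narang23}.
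Narang et al.\ compute Nash equilibria under strong monotonicity, which we do not assume.
They pose the efficiency of equilibria relative to the social optimum as an open question and explore it empirically.
\citet{Hardt22} show that competition reduces a learner's influence on the data.
\citet{Frankel22} compare a committed linear rule with fixed points at which the rule is optimal for the data it induces.
Our bad equilibria resemble such fixed points, but they must also withstand large deviations that redirect the attack, and this requirement produces the threshold.

The price of anarchy is due to \citet{Koutsoupias99}, and its no-regret version to \citet{Blum08}.
\citet{Lou17} determine it for several defenders who protect finitely many targets, and \citet{Gast20} bound the inefficiency of regression when the players are the data sources.
We borrow the smoothness argument of \citet{Roughgarden15}, and our use of first-order conditions is in the spirit of \citet{Schoppmann15}.
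Planting features that attract an attacker is an idea of \citet{Shan20}, who use it to detect attacks on a single network.
We know of no earlier bound on the price of anarchy of the multi-learner game.

\section{Model}
\label{sec:model}

We first recall the game of \citet{Tong18}, and then define the quantities that we bound.

\subsection{Modeling the Players}

There are $n\ge2$ learners, and $\beta\in(0,1)$ is the probability that a test instance is attacked.
An \emph{instance} of the game consists of features $\m X\in\R^{m\times d}$, labels $\m y\in\R^m$, attack targets $\m z\in\R^m$, an attack cost $\lambda>0$, and a nonempty closed convex action space $\bT\subseteq\R^d$.
The learners choose a profile $\bt=(\bt_1,\dots,\bt_n)\in\bT^n$.
The attacker observes it and minimizes $\sum_i\|\m X'\bt_i-\m z\|^2+\lambda\|\m X'-\m X\|_F^2$ over $\m X'\in\R^{m\times d}$, which gives
\begin{equation}
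\label{eq:attack}
\m X^*=\Big(\lambda\m X+\m z\sum_{i}\bt_i^\top\Big)\Big(\lambda\m I+\sum_i\bt_i\bt_i^\top\Big)^{-1}.
\end{equation}
The cost of learner $i$ and the social cost are
\[
c_i(\bt)=\beta\|\m X^*\bt_i-\m y\|^2+(1-\beta)\|\m X\bt_i-\m y\|^2,
\qquad
C(\bt)=\frac1n\sum_i c_i(\bt).
\]
The coordinated optimum is $\OPT=\inf_{\bt\in\bT^n}C(\bt)$.
It may assign different models to different learners.

We consider three classes of instances:
\begin{enumerate}
\item \emph{convex}, where $\bT$ is any compact convex set, as in \citet{Tong18};
\item \emph{ball}, where $\bT=\{\be:\|\be\|\le R\}$ for some $0<R<\infty$;
\item \emph{unconstrained}, where $\bT=\R^d$.
\end{enumerate}
Our upper bounds make no assumption on the rank of $\m X$.
In all our lower bounds $\m X$ has full column rank.

\subsection{Equilibria and Their Efficiency}

\begin{definition}[Equilibria]
A profile $\bt$ is a \emph{Multi-Learner Nash Equilibrium (MLNE)} if $c_i(\bt)\le c_i(\be,\bt_{-i})$ for all $i$ and all $\be\in\bT$.
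A random profile with $\E C(\bt)<\infty$ is an \emph{$\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE)} if $\E c_i(\bt)\le\E c_i(\be,\bt_{-i})+\epsilon$ for all $i$ and all $\be\in\bT$.
A $0$-CCE is called a CCE.
\end{definition}

If the learners play repeatedly and each has average regret at most $\epsilon$, their empirical play is an $\epsilon$-CCE.
Mixed Nash equilibria are CCEs, and they exist whenever $\bT$ is compact because the costs are continuous \citep{Glicksberg52}.
We do not claim that every instance has an MLNE.

\begin{definition}[Price of Anarchy]
For a class of instances, $\PoA(n,\beta)$ is the least finite $p\ge1$ such that $C(\bt)\le p\cdot\OPT$ for every MLNE of every instance in the class.
It is $\infty$ if there is no such $p$.
We define $\PoA^{\mathrm{cce}}(n,\beta)$ in the same way, using the expected social cost of CCEs.
\end{definition}

The answer is expressed through the following constants.
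Let $\chi=1$ for the convex and ball classes, and $\chi=27/16$ for the unconstrained class.
Put
\begin{equation}
\label{eq:Phi}
\gamma^*=(16\chi)^{1/3},
\qquad
\Phi_\gamma(v)=\max\Big\{\frac{\gamma(\sqrt\gamma+v)}4,\ v(\sqrt\gamma+v)^2\Big\}\quad(\gamma,v\ge0).
\end{equation}
The function $\Phi_\gamma$ is continuous, strictly increasing and unbounded, and $\Phi_\gamma(0)<\sqrt\chi$ exactly when $\gamma<\gamma^*$.
For such $\gamma$, let $u(\gamma)>0$ be the unique solution of $\Phi_\gamma(u)=\sqrt\chi$.

\section{Theoretical Analysis}
\label{sec:analysis}

In this section we prove the upper bounds.
We first describe how the attack responds to one learner.
We then show that all equilibria are efficient if the optimum resists the attack, and afterward treat the case in which it does not.

Replacing $(\m X,\bT)$ by $(\sqrt\lambda\,\m X,\bT/\sqrt\lambda)$ gives an equivalent instance with attack cost $1$, so in all upper bounds we assume $\lambda=1$.
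Multiplying $\m X,\m y,\m z$ by a common factor multiplies all costs by its square, so we may also normalize one positive cost to $1$.

\subsection{The Response of the Attack}

Write $\bD=\m z-\m y$, $Z=\beta\|\bD\|^2$ and $\br(\be)=\m X\be-\m y$.
Thus $Z$ is the loss from attacked data when the attacker reaches its target exactly.
For a profile $\bt$, define the residuals
\[
\br_i=\br(\bt_i),\qquad \m e_i=\bD-\br_i,\qquad \m r_i=\m X^*\bt_i-\m y,\qquad \m f_i=\bD-\m r_i .
\]
Let $\m T,\m P,\m E$ be the matrices with columns $\bt_i,\br_i,\m e_i$, respectively.
A bar denotes an average over the learners.
Let
\begin{gather*}
\m A=\m I+\m T\m T^\top,\quad \m K=(\m I+\m T^\top\m T)^{-1},\quad \m D=\m X^*-\m X,\quad \m s=\m T\one,\quad h=\tfrac1n\|\m P\|_F^2,\\
q(\be)=\be^\top\m A^{-1}\be,\quad \m g(\be)=\m T^\top\m A^{-1}\be,\quad \bo=\m K\one,\quad \m a=\one-\bo,\quad \alpha=\tfrac1n\one^\top\m a .
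\end{gather*}
The entry $a_i$ is the coefficient of $\m z$ in the attacked prediction of learner $i$, and we call $\alpha$ the \emph{exposure} of the profile.
Since $0\prec\m K\preceq\m I$, we have $0\le\alpha<1$.
We will often use $\|\m E\|_F\le\sqrt n(\|\bD\|+\sqrt h)$.
A subscript $-i$ marks the same quantity for the profile with learner $i$ removed.
Finally, $\m r_i(\be)$ is the attacked residual of learner $i$ after it switches to $\be$.

\begin{lemma}[Response of the Attack]
\label{lem:response}
For every profile and every $\be\in\R^d$:
\begin{enumerate}
\item $\m D\be=\m E\m g(\be)$. The vectors $\m f_i$ are the columns of $\m E\m K$, and the vectors $\m r_i$ are the columns of $\bD\m a^\top+\m P\m K$.
\item $\|\m g(\be)\|\le\min\{\sqrt{q(\be)},\frac12\|\be\|,\|\m T^\top\be\|\}$. Also $\m g(\m s)=\m a$, $q(\m s)=n\alpha$, and $|\one^\top\m g(\be)|\le\sqrt{n\alpha\,q(\be)}$.
\item $K_{ii}=1-q(\bt_i)=1/(1+q_{-i}(\bt_i))$, and
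\[
q_{-i}(\be)=q(\be)+\frac{g_i(\be)^2}{K_{ii}},\qquad
\m D\be=\m D_{-i}\be+\frac{g_i(\be)}{K_{ii}}\m f_i .
\]
\item The derivative of $\m r_i(\cdot)$ at $\bt_i$ in direction $\m w$ is $K_{ii}\m X^*\m w+g_i(\m w)\m f_i$, and
\begin{equation}
\label{eq:deviation}
\m r_i(\be)=\frac{\br(\be)+q_{-i}(\be)\bD+\m D_{-i}\be}{1+q_{-i}(\be)},
\qquad
\m D_{-i}\be=\big(\one^\top\m g_{-i}(\be)\big)\bD-\m P_{-i}\m g_{-i}(\be).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We use the identities $\m T^\top\m A^{-1}=\m K\m T^\top$ and $\m T^\top\m A^{-1}\m T=\m I-\m K$.
\begin{enumerate}
\item Eq.~\eqref{eq:attack} is equivalent to $\m D\m A=\m E\m T^\top$.
The $\m f_i$ are the columns of $\m E-\m D\m T=\m E\m K$, and $\m E=\bD\one^\top-\m P$.
\item We have $\|\m g(\be)\|^2=\be^\top(\m A^{-1}-\m A^{-2})\be$ and $\m g(\be)=\m K\m T^\top\be$, which give the three bounds.
The second identity gives $\m g(\m s)$ and $q(\m s)$.
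The last claim is Cauchy--Schwarz for $\one^\top\m g(\be)=\m s^\top\m A^{-1}\be$.
\item The second identity gives $K_{ii}=1-q(\bt_i)$.
By the Sherman--Morrison formula, $\m A_{-i}^{-1}=\m A^{-1}+\m A^{-1}\bt_i\bt_i^\top\m A^{-1}/K_{ii}$.
This gives the claims about $q_{-i}$, and also $\m A_{-i}^{-1}\bt_i=\m A^{-1}\bt_i/K_{ii}$.
From $\m D\m A=\m D_{-i}\m A_{-i}+\m e_i\bt_i^\top$ we get $\m D=\m D_{-i}+\m f_i\bt_i^\top\m A_{-i}^{-1}$, which is the remaining claim.
\item By Eq.~\eqref{eq:attack}, the derivative of $\m X^*$ is $(\m f_i\m w^\top-\m X^*\m w\bt_i^\top)\m A^{-1}$, and the product rule gives that of $\m r_i$.
The formula for $\m D$ in the previous step gives $(1+q_{-i}(\bt_i))\m f_i=\m e_i-\m D_{-i}\bt_i$.
Applying this to the profile $(\be,\bt_{-i})$, and part 1 to $\bt_{-i}$, yields Eq.~\eqref{eq:deviation}.\qedhere
\end{enumerate}
\end{proof}

A coordinator may use many different models.
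The next lemma extracts a single model from any profile.
We call $\be^\circ=\m T\bo/(\one^\top\bo)$ the \emph{consensus} of the profile.

\begin{lemma}[Consensus]
\label{lem:consensus}
For every profile, with $\hat C=C(\bt)/(1-\beta)$,
\begin{enumerate}
\item $\|\br(\bar\bt)\|^2\le h\le\hat C$ and $Z\alpha^2\le Z\|\m a\|^2/n\le\hat C$;
\item $\|\m T\bo\|^2\le n\alpha(1-\alpha)$, $\ n\|\be^\circ\|^2\le\alpha/(1-\alpha)$, and $\|\br(\be^\circ)\|^2\le\hat C/(1-\alpha)$;
\item $\be^\circ\in\bT$ in the ball and unconstrained classes, and also in the convex class if $\|\m a\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds involving $h$ follow from convexity and the definition of $C$.
By Lemma~\ref{lem:response}(1) and Cauchy--Schwarz,
\[
\|\bD\|^2\|\m a\|^2\le\Big(\big(\textstyle\sum_i\|\m r_i\|^2\big)^{1/2}+\|\m P\|_F\Big)^2\le\dfrac{nC(\bt)}{\beta(1-\beta)},
\]
which completes part 1.
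Put $\mu=1-\alpha=\one^\top\bo/n$.
Since $\m T^\top\m T=\m K^{-1}-\m I$, we have $\|\m T\bo\|^2=n\mu-\|\bo\|^2$.
Hence $n\mu^2\le\|\bo\|^2\le n\mu$, and part 2 follows from $\br(\be^\circ)=\m P\bo/(n\mu)$.
Cauchy--Schwarz also gives $1/\mu\le\one^\top\m K^{-1}\one/n=1+n\|\bar\bt\|^2$, so $\|\be^\circ\|\le\|\bar\bt\|$.
If $\|\m a\|\le1$, then $\bo\ge0$ and $\be^\circ$ is a convex combination of the $\bt_i$.
\end{proof}

From now on, a superscript $o$ marks the quantities of a comparison profile $\bt^o$, and $C^o=C(\bt^o)$.

\subsection{Efficiency When the Optimum Resists the Attack}

We use the following form of the smoothness argument \citep{Roughgarden15}.

\begin{lemma}
\label{lem:smooth}
Let $\be$ be a fixed or random element of $\bT$, and let $p\ge0$ and $0\le p'<1$.
Suppose that $\sqrt{\E_{\be}c_i(\be,\bt_{-i})}\le p+p'\sqrt{C(\bt)}$ for every $i$ and every fixed profile $\bt$.
Then every $\epsilon$-CCE satisfies $\sqrt{\E C}\le(p+\sqrt\epsilon)/(1-p')$.
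\end{lemma}

\begin{proof}
Averaging the equilibrium conditions gives $\E C\le\E(p+p'\sqrt C)^2+\epsilon$.
By Minkowski's inequality, $\sqrt{\E C}\le p+p'\sqrt{\E C}+\sqrt\epsilon$.
\end{proof}

The deviation we use is a ridge regression.
Its optimality condition bounds its inner product with any other model by the honest loss of that model.
This is what frees our bounds from the conditioning of $\m X$.

\begin{lemma}[Ridge Deviation]
\label{lem:ridge}
In the ball or unconstrained class, let $\bt^o$ satisfy $2\beta\alpha^o\le(1-\alpha^o)(1-\beta)$.
Then every $\epsilon$-CCE satisfies
\[
\sqrt{\E C}\le\frac{29\sqrt{C^o}}{(1-\alpha^o)(1-\beta)}+4\sqrt\epsilon .
\]
\end{lemma}

\begin{proof}
Fix any $Q>C^o/(1-\beta)$ and put $\mu=1-\alpha^o$.
If $\alpha^o=0$, the consensus of $\bt^o$ is $\m 0$ by Lemma~\ref{lem:consensus}, so switching to $\m 0$ costs $\|\br(\m 0)\|^2\le C^o/(1-\beta)$ and we are done.
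Otherwise let $M=32/(\mu(1-\beta))$ and $\kappa=MQ/\alpha^o$.
Let $\be$ minimize $\|\br(\be)\|^2+n\kappa\|\be\|^2$ over $\bT$, with minimum value $V$.
Comparing with the consensus of $\bt^o$ gives $V\le(1+M)Q/\mu\le2MQ/\mu$.
Since $Z\le Q/(\alpha^o)^2$, it follows that
\begin{equation}
\label{eq:ridge_constants}
V\le\frac{33\,Q}{\mu^2(1-\beta)},\qquad
\frac{ZV}{\kappa^2}\le\frac{2}{M\mu}=\frac{1-\beta}{16},\qquad
\frac{\beta V}\kappa\le\frac{2\beta\alpha^o}\mu\le1-\beta .
\end{equation}
The Karush--Kuhn--Tucker condition gives $\m X^\top\br(\be)=-\kappa'\be$ for some $\kappa'\ge n\kappa$.
So, for any profile $\bt$ and any $j$,
\[
|\bt_j^\top\be|=\Big|\,\|\be\|^2+\frac{\ip{\br(\be)}{\br(\be)-\br_j}}{\kappa'}\Big|\le\frac{V+\sqrt V\|\br_j\|}{n\kappa}.
\]
Together with $q_{-i}(\be)\le\|\be\|^2\le V/(n\kappa)$ and Lemma~\ref{lem:response}(2), this gives
\[
q_{-i}(\be)+|\one^\top\m g_{-i}(\be)|\le\frac{V+\sqrt{Vh}}\kappa,
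\qquad
\|\m P_{-i}\m g_{-i}(\be)\|\le\frac12\sqrt{\frac{Vh}\kappa}.
\]
By Eq.~\eqref{eq:deviation}, Eq.~\eqref{eq:ridge_constants} and $(1-\beta)h\le C(\bt)$,
\[
\sqrt{c_i(\be,\bt_{-i})}\le\sqrt V+\sqrt Z\,\frac{V+\sqrt{Vh}}\kappa+\frac12\sqrt{\frac{\beta Vh}\kappa}
\le\frac54\sqrt V+\frac34\sqrt{C(\bt)} .
\]
Lemma~\ref{lem:smooth} gives $\sqrt{\E C}\le5\sqrt V+4\sqrt\epsilon$.
Let $Q$ decrease to $C^o/(1-\beta)$ and note that $5\sqrt{33}<29$.
\end{proof}

\subsection{Structure of Inefficient Equilibria}

For balls and small $\beta$, Lemma~\ref{lem:ridge} leaves one source of large inefficiency.
The optimum has exposure near $1$, so it lets the attacker succeed at the small cost $Z$, while the equilibrium avoids accurate models.
For this to persist, both a small step and a full jump toward an accurate model must be unprofitable.
We now make these two conditions precise.

We work with sequences of instances in which $n\to\infty$ and everything else may depend on $n$.
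A sequence of models $\be\in\bT$ is \emph{accurate} if $\|\br(\be)\|\to0$.
Put $\sigma=1+\|\bD\|$ and $B=\beta\sigma^2=(\sqrt\beta+\sqrt Z)^2$.

\begin{lemma}[Two Deviations]
\label{lem:two}
Consider a sequence of MLNEs in one class with $C(\bt)=1$ and $B\to0$, and let $M=\min\{B^{-1/4},n^{1/8}\}$.
Then
\begin{equation}
\label{eq:concentration}
\|\bar\br\|\to1,\qquad \frac1n\sum_i\|\br_i-\bar\br\|^2\to0,\qquad
\frac1n\sum_i\big(\|\m e_i\|^2+\|\m r_i\|^2+\|\m f_i\|^2\big)=O(\sigma^2).
\end{equation}
Moreover, there is a set $J$ of $n-o(n)$ learners, with $\|\m r_i\|,\|\m f_i\|\le M\sigma$ on $J$, such that for every accurate $\be$, uniformly in $i\in J$,
\begin{align}
\beta K_{ii}\ip{\m r_i}{\m D\be}+\beta\ip{\m r_i}{\m f_i}\,g_i(\be)&\ge1-o(1),\label{eq:local}\\
\sqrt\beta\,\|\m D_{-i}\be\|&\ge(\sqrt\chi-o(1))\,q_{-i}(\be),\label{eq:global}
\end{align}
and $q(\be)\le q_{-i}(\be)=O(nB)$.
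\end{lemma}

\begin{proof}
Since $\beta\le B\to0$, we have $h=O(1)$ and $\|\m E\|_F=O(\sigma\sqrt n)$.
Lemma~\ref{lem:response}(1) gives the last claim of Eq.~\eqref{eq:concentration}.
Hence $1=(1-\beta)h+O(B)$, and $h\to1$.

Let learner $i$ switch to the mean $\bar\bt_{-i}=\m s_{-i}/(n-1)$ of the other models.
By Lemma~\ref{lem:response}(1)--(2) and $\|\br_i\|\le\sqrt{nh}$, uniformly in $i$,
\begin{equation}
\label{eq:mean}
q_{-i}(\bar\bt_{-i})\le\frac1{n-1},\qquad
\|\m D_{-i}\bar\bt_{-i}\|=O(\sigma),\qquad
\|\br(\bar\bt_{-i})-\bar\br\|=O(n^{-1/2}).
\end{equation}
By Eq.~\eqref{eq:deviation} the switch costs at most $\|\bar\br\|^2+o(1)$.
Averaging the equilibrium conditions gives $1\le\|\bar\br\|^2+o(1)$.
As $h=\|\bar\br\|^2+\frac1n\sum_i\|\br_i-\bar\br\|^2$, this proves Eq.~\eqref{eq:concentration}.
By Markov's inequality and $M\to\infty$, there is a set $J$ of $n-o(n)$ learners on which $\|\br_i-\bar\br\|=o(1)$ uniformly and $\|\m r_i\|,\|\m f_i\|\le M\sigma$.
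Fix $i\in J$, and note that $c_i(\bt)\ge1-o(1)$.

\emph{A small step.}
The derivative of $c_i$ in direction $\be-\bt_i$ is nonnegative.
By Lemma~\ref{lem:response}(4),
\[
0\le(1-\beta)\ip{\br_i}{\br(\be)-\br_i}
+\beta K_{ii}\ip{\m r_i}{\m D\be+\br(\be)-\m r_i}
+\beta\ip{\m r_i}{\m f_i}\big(g_i(\be)-q(\bt_i)\big).
\]
The first term is $-1+o(1)$.
Since $K_{ii},q(\bt_i)\in[0,1]$, the other terms that are absent from Eq.~\eqref{eq:local} are $O(BM^2)=o(1)$.
This proves Eq.~\eqref{eq:local}.

\emph{A jump.}
Let $\tau=3/2$ in the unconstrained class and $\tau=1$ otherwise, so that $\tau^3(2-\tau)=\chi$.
The model $\bz=\tau\be+(1-\tau)\bar\bt_{-i}$ lies in $\bT$, and $\|\br(\bz)\|^2=(1-\tau)^2+o(1)$.
Switching to $\bz$ is unprofitable, so $\beta\|\m r_i(\bz)\|^2\ge2\tau-\tau^2-o(1)$.
By Eqs.~\eqref{eq:deviation} and~\eqref{eq:mean},
\[
\|\m r_i(\bz)\|\le O(\sigma)+\frac{\tau\|\m D_{-i}\be\|}{1+q_{-i}(\bz)} .
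\]
Since $\sqrt{q_{-i}}$ is a norm, Eq.~\eqref{eq:mean} and Cauchy--Schwarz give
\[
\tau^2q_{-i}(\be)\le\Big(\sqrt{q_{-i}(\bz)}+\frac1{\sqrt{n-1}}\Big)^2\le\frac n{n-1}\big(1+q_{-i}(\bz)\big).
\]
These three inequalities and $\sqrt\beta\,\sigma\to0$ give Eq.~\eqref{eq:global}.
Finally, $\|\m D_{-i}\be\|=O(\sigma\sqrt{nq_{-i}(\be)})$, so Eq.~\eqref{eq:global} implies $q_{-i}(\be)=O(nB)$.
Lemma~\ref{lem:response}(3) gives $q\le q_{-i}$.
\end{proof}

The exponent $2/3$ comes from playing these conditions against each other.
Up to constants, the small step requires $q(\be)\ge1/(nB^2)$ and the jump requires $q(\be)\le nB$, so that $B^3n^2\ge1$.
The next lemma carries this out with the exact constant.
It does not assume that the equilibrium is symmetric.

\begin{lemma}
\label{lem:sharp}
Consider a sequence of MLNEs in one class with $C(\bt)=1$, $n^{2/3}\beta\to\gamma<\infty$ and $n^{1/3}\sqrt Z\to v<\infty$.
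If an accurate sequence $\be$ exists, then $\Phi_\gamma(v)\ge\sqrt\chi$.
\end{lemma}

\begin{proof}
Here $B=O(n^{-2/3})$, so Lemma~\ref{lem:two} applies.
Write $q=q(\be)=O(nB)$ and $\m N=\m D\be$.
Then
\begin{equation}
\label{eq:scale}
\|\m N\|=O(\sigma\sqrt{nq}),\qquad \beta\sigma^2\sqrt{nq}=O(nB^{3/2})=O(1).
\end{equation}
The second term of Eq.~\eqref{eq:local} has size at most $BM^2\sqrt q=O(n^{-1/4})$.
Therefore $\beta K_{ii}\ip{\m r_i}{\m N}\ge1-o(1)$ on $J$.
It follows that $q>0$, that $\beta\ip{\m r_i}{\m N}\ge1-o(1)$ on $J$, and, by Eq.~\eqref{eq:scale}, that $1/K_{ii}=O(M)$ on $J$.
By Cauchy--Schwarz and Eq.~\eqref{eq:concentration}, $\frac1n\sum_{i\notin J}\|\m r_i\|=o(\sigma)$.
Hence
\begin{equation}
\label{eq:local_average}
\beta\ip{\bar{\m r}}{\m N}\ge1-o(1).
\end{equation}
For $i\in J$, Lemma~\ref{lem:response}(3) gives $\|\m D_{-i}\be-\m N\|=O(M^2\sigma\sqrt q)=o(\sigma\sqrt{nq})$.
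So Eq.~\eqref{eq:global} implies
\begin{equation}
\label{eq:global_average}
(\sqrt\chi-o(1))\,q\le\sqrt\beta\,\big(\|\m N\|+o(\sigma\sqrt{nq})\big).
\end{equation}

By Eq.~\eqref{eq:concentration}, $\|\m E-\bar{\m e}\one^\top\|_F=o(\sqrt n)$.
Lemma~\ref{lem:response}(1)--(2) then gives, with errors measured in norm,
\[
\m N=\big(\one^\top\m g(\be)\big)\bar{\m e}+o(\sqrt{nq}),\qquad
|\one^\top\m g(\be)|\le\sqrt{n\alpha q},\qquad
\bar{\m r}=\bD-\tfrac1n\m E\bo=\bar\br+\alpha\bar{\m e}+o(1).
\]
Put $\psi=\ip{\bar\br+\alpha\bar{\m e}}{\bar{\m e}}=O(\sigma^2)$.
Using Eq.~\eqref{eq:scale} for the errors, Eqs.~\eqref{eq:local_average} and~\eqref{eq:global_average} become
\[
\beta\sqrt{n\alpha q}\,|\psi|\ge1-o(1),
\qquad
\sqrt{\chi q}\le\sqrt{\beta n}\,\big(\sqrt\alpha\,\|\bar{\m e}\|+o(\sigma)\big).
\]
We eliminate $q$ and use $n\beta^{3/2}\sigma^3=O(1)$ to obtain
\[
\sqrt\chi\le n\beta^{3/2}\,\alpha|\psi|\,\|\bar{\m e}\|+o(1).
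\]
Completing the square gives $\alpha\psi\ge-\|\bar\br\|^2/4$.
Since $\alpha\le1$ and $\bar\br+\bar{\m e}=\bD$, we also have $\psi\le\|\bD\|\|\bar{\m e}\|$.
Finally, $\|\bar{\m e}\|\le(1+o(1))\sigma$.
Thus
\[
\sqrt\chi\le n\beta^{3/2}\max\{\sigma/4,\ \|\bD\|\sigma^2\}+o(1).
\]
The right side tends to $\Phi_\gamma(v)$, because $n^{1/3}\sqrt\beta\,\sigma\to\sqrt\gamma+v$.
\end{proof}

\subsection{Upper Bounds Below the Threshold}

\begin{theorem}
\label{thm:upper_ball}
In the ball or unconstrained class, if $n^{2/3}\beta\to\gamma<\gamma^*$, then $\PoA(n,\beta)\le(1+o(1))\,n^{2/3}/u(\gamma)^2$.
\end{theorem}

\begin{proof}
Otherwise there are $0<v_0<u(\gamma)$ and, for infinitely many $n$, an MLNE $\bt$ and a profile $\bt^o$ with $C(\bt)=1$ and $C^o\le v_0^2n^{-2/3}$.
We must have $\alpha^o\to1$.
Indeed, along a subsequence with $1-\alpha^o$ bounded away from zero, Lemma~\ref{lem:ridge} would apply for large $n$ and give $1=O(C^o)$.
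By Lemma~\ref{lem:consensus}(1), $\bar\bt^o$ is accurate and $Z\le(1+o(1))C^o$.
Pass to a subsequence on which $n^{1/3}\sqrt Z\to v\le v_0$.
Lemma~\ref{lem:sharp} gives $\Phi_\gamma(v)\ge\sqrt\chi=\Phi_\gamma(u(\gamma))$, although $\Phi_\gamma$ is strictly increasing.
\end{proof}

For a general convex action space the consensus may be infeasible, and the optimality condition of the ridge regression is only an inequality.
The threshold is nevertheless the same.

\begin{theorem}
\label{thm:upper_convex}
In the convex class, if $n^{2/3}\beta\to\gamma<\gamma^*$, then $\PoA(n,\beta)=O(n)$.
\end{theorem}

\begin{proof}
Otherwise there is a sequence of MLNEs and comparison profiles with $C(\bt)=1$ and $C^o=o(1/n)$.
By Lemma~\ref{lem:consensus}(1),
\begin{equation}
\label{eq:all_good}
\max_j\|\br^o_j\|\to0,\qquad Z\|\m a^o\|^2\to0 .
\end{equation}
After passing to a subsequence, we are in one of three cases.

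\emph{Case 1: $n^{2/3}Z\to0$.}
Lemma~\ref{lem:sharp} gives $\Phi_\gamma(0)\ge1$, which contradicts $\gamma<\gamma^*$.

\emph{Case 2: $Z\to0$ and $n^{2/3}Z$ is bounded away from zero.}
Then $Z\le B=O(Z)$, and Lemma~\ref{lem:two} applies.
By Eq.~\eqref{eq:concentration} we can choose $i\in J$ with $\|\m r_i\|,\|\m f_i\|=O(\sigma)$.
The left side of Eq.~\eqref{eq:local} is a linear function $F(\be)=\m w^\top\m g(\be)$ with
\[
\|\m w\|\le\beta\|\m r_i\|\big(\|\m E\|_F+\|\m f_i\|\big)=O(B\sqrt n).
\]
Let $t_j=F(\bt^o_j)$.
By Eq.~\eqref{eq:all_good}, every choice of indices $j=j(n)$ gives an accurate sequence $\bt_j^o$.
So, for large $n$, Lemma~\ref{lem:two} gives
\[
\min_jt_j\ge\tfrac12,\qquad \max_jt_j\le\|\m w\|\max_j\sqrt{q(\bt^o_j)}=O(nB^{3/2}).
\]
On the other hand, Lemmas~\ref{lem:response}(2) and~\ref{lem:consensus}(2) give $\sum_j\omega^o_jt_j=F(\m T^o\bo^o)\le\|\m w\|\sqrt n=o(n)$.
Hence $\sum_ja^o_jt_j\ge\frac12\sum_jt_j$ for large $n$, and by Cauchy--Schwarz
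\[
\|\m a^o\|^2\ge\frac{(\sum_jt_j)^2}{4\sum_jt_j^2}\ge\frac{n}{8\max_jt_j}=\Omega(B^{-3/2}).
\]
Thus $Z\|\m a^o\|^2=\Omega(B^{-1/2})$, which contradicts Eq.~\eqref{eq:all_good}.

\emph{Case 3: $Z$ is bounded away from zero.}
We find an accurate model whose attacked prediction does not depend on $\m z$.
Here $\|\m a^o\|\to0$.
By Lemma~\ref{lem:consensus}, the consensus $\be$ of $\bt^o$ lies in $\bT$ and is accurate, and $\nu=\|\be\|$ satisfies
\begin{equation}
\label{eq:nu}
\sqrt Z\,n\nu^2=O(\sqrt{C^o})=o(n^{-1/2}).
\end{equation}
Choose $i$ with $c_i(\bt)\ge1$.
Write $[\bz,\bz']=\bz^\top\m A_{-i}^{-1}\bz'$, let $|\cdot|$ be the associated norm on $\R^d$, and put $S=|\m s_{-i}|\le\sqrt n$.
The coefficient of $\bD$ in the numerator of Eq.~\eqref{eq:deviation}, at the model $\bz$, is $\pi(\bz)=[\bz,\bz+\m s_{-i}]$.
Also $\|\m P_{-i}\m g_{-i}(\bz)\|\le\sqrt{nh}\,|\bz|$, and $n\nu^2\to0$.
The equilibrium condition therefore implies
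\begin{equation}
\label{eq:pi}
\sqrt Z\,|\pi(\bz)|\ge1-o(1)\qquad\text{for every accurate $\bz$ with $|\bz|\le4\nu$.}
\end{equation}
For $\bz=\be$ we have $|\pi(\be)|\le\nu^2+\nu S$, so $\sqrt Z\,\nu S\ge1/2$ for large $n$.
Together with Eq.~\eqref{eq:nu}, this gives
\[
\frac{n\nu}S\le2\sqrt Z\,n\nu^2=o(1),\qquad
\frac n{\sqrt Z\,S^2}\le4\sqrt Z\,n\nu^2=o(n^{-1/2}).
\]
As $S^2\le n$, the second estimate implies $n/Z\to0$.
Lemma~\ref{lem:consensus}(1), now applied to the equilibrium, gives $\|\m a\|\to0$ and $\sqrt n\,\|\m a\|=O(n/\sqrt Z)=o(S^2)$.
By Lemma~\ref{lem:response}(2)--(3) and $\bt_i=\m s-\m s_{-i}$,
\[
|\m s|^2=\one^\top\m a+a_i^2(1+|\bt_i|^2)\le2\sqrt n\,\|\m a\|+o(1)\,(|\m s|+S)^2 .
\]
Hence $|\m s|=o(S)$, so $|\bt_i|=(1+o(1))S$ and $[\bt_i,\m s_{-i}]=-(1+o(1))S^2$.
Now define
\[
\bz_+=\be+\frac{2(n-1)\nu}S(\bar\bt_{-i}-\be),\qquad
\bz_-=\be+\frac{2\nu}S(\bt_i-\be).
\]
Both lie in $\bT$ and are accurate, because $n\nu/S\to0$, $\|\br(\bar\bt_{-i})\|=O(1)$ and $\|\br_i\|=O(\sqrt n)$.
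They satisfy $|\bz_\pm|\le4\nu$, $[\bz_+,\m s_{-i}]\ge\nu S$ and $[\bz_-,\m s_{-i}]\le-(1-o(1))\nu S$.
Since $\nu=o(S)$, we get $\pi(\bz_+)>0>\pi(\bz_-)$.
So $\pi$ vanishes somewhere on the segment between them, which contradicts Eq.~\eqref{eq:pi}.
\end{proof}

\section{Constructing the Worst Equilibria}
\label{sec:lower}

We now show that these bounds are tight.
One feature and one data point suffice.
Let $m=d=1$, $\m X=\m y=1$ and $\m z=z\ge1$, and let $\bT=[-1,1]$, or $\bT=\R$ in the unconstrained class.
The attack cost $\lambda$ is again a free parameter.
If all learners play $1$, the attacked prediction lies between $1$ and $z$, so
\begin{equation}
\label{eq:opt_scalar}
\OPT\le\beta(z-1)^2 .
\end{equation}
Suppose that $k=n-1$ learners play $\theta\ne0$ and the last one plays $t\theta$.
In this section we put
\[
b=\frac\beta{1-\beta},\qquad
\alpha=\frac{k\theta^2}{\lambda+k\theta^2},\qquad
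\delta=\frac\alpha k,\qquad
L=\alpha z+(1-\alpha)\theta .
\]
For a given $\theta$, every $\alpha\in(0,1)$ arises from some $\lambda>0$.
By Eq.~\eqref{eq:attack}, the last learner has attacked prediction $p(t)$ and cost $(1-\beta)\phi(t)$, where
\[
p(t)=\frac{Lt+z\delta t^2}{1+\delta t^2},\qquad
\phi(t)=(1-t\theta)^2+b\,(p(t)-1)^2 .
\]
We record the derivatives
\[
p'(t)=\frac{L(1-\delta t^2)+2z\delta t}{(1+\delta t^2)^2},\qquad
p''(t)=\frac{2z\delta(1-3\delta t^2)-2L\delta t(3-\delta t^2)}{(1+\delta t^2)^3}.
\]
The first-order condition $\phi'(1)=0$ reads
\begin{equation}
\label{eq:foc}
\theta(1-\theta)=H,\qquad\text{where } H=b\,(p(1)-1)\,p'(1).
\end{equation}

\begin{lemma}[A Trap]
\label{lem:trap}
Let $n\to\infty$.
Suppose that Eq.~\eqref{eq:foc} holds, that $n^{2/3}|\theta|$ is bounded away from $0$ and $\infty$, that $\alpha$ is bounded away from $0$, and that $\liminf bz^2n^2\theta^2>\chi$.
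Then for large $n$ the profile in which all learners play $\theta$ is an MLNE, with social cost $(1+o(1))(1-\beta)$.
\end{lemma}

\begin{proof}
Each of $L$, $p(1)$ and $p'(1)$ equals $(1+o(1))\alpha z$, and $|p(1)-1|=O(z)$.
Eq.~\eqref{eq:foc} therefore gives $b(p(1)-1)^2=O(|\theta|)$ and $|\theta|=O(bz^2)$.
In particular $\phi(1)=1+O(|\theta|)$.
We show that $\phi(t)\ge\phi(1)$ whenever $x=t\theta\in\bT$.
This is clear if $|x|\ge3$.

Next let $|t|\le c\sqrt n$, for a constant $0<c\le1$.
Then $|p(t)-1|=O(z(1+|t|))$ and $|p''(t)|=O(z(1+|t|)/n)$, with constants independent of $c$.
If $c$ is small and $n$ is large, then $p'(t)\ge L/2$, and
\[
p'(t)^2+(p(t)-1)p''(t)\ge L^2/4-O\big(z^2(c^2+1/n)\big)>0 .
\]
Fix such a $c$.
On this interval $\phi$ is convex, so it is minimized at the stationary point $t=1$.

It remains to treat $c\sqrt n\le|t|\le3/|\theta|$.
Here $|t|\to\infty$ and $\delta|t|\to0$ uniformly, so $p(t)-1=(1+o(1))\alpha zt/(1+\delta t^2)$ and $|\theta|=o(|x|)$.
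Consequently
\begin{equation}
\label{eq:gain}
\frac{\phi(t)-\phi(1)}{|x|}\ge(1-o(1))\Psi(t)-(2-|x|)-o(1),
\qquad
\Psi(t)=\frac{b\alpha^2z^2|t|}{|\theta|(1+\delta t^2)^2}.
\end{equation}
If $|t|\le n^{3/5}$, then $1+\delta t^2=O(t^2/n)$ and $\Psi(t)=\Omega(n^2/|t|^3)\to\infty$.
If $|t|\ge n^{3/5}$, then $\Psi(t)=(1+o(1))\,bz^2n^2\theta^2/|x|^3$.
Since $|x|^3(2-|x|)\le\chi$ on $\bT$ and $|x|\le3$, in both cases the right side of Eq.~\eqref{eq:gain} is positive for large $n$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}[Price of Anarchy]
\label{thm:main}
Let $n\to\infty$ and $n^{2/3}\beta\to\gamma\in[0,\infty]$.
Recall from Eq.~\eqref{eq:Phi} that $\gamma^*=4^{2/3}$ in the convex and ball classes, and $\gamma^*=3$ in the unconstrained class.
\begin{enumerate}
\item If $\gamma>\gamma^*$, then in each class $\PoA(n,\beta)=\infty$ for all large $n$.
\item If $\gamma<\gamma^*$, then in the ball and unconstrained classes
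\[
\PoA(n,\beta)=(1+o(1))\,\frac{n^{2/3}}{u(\gamma)^2}.
\]
\item If $\gamma<\gamma^*$, then in the convex class $n/14\le\PoA(n,\beta)=O(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:upper_ball} and~\ref{thm:upper_convex}.
For the lower bounds in parts 1 and 2, we fix $\theta$ and $z$ and regard $H$ as a continuous function of $\alpha\in(0,1]$.
\begin{enumerate}
\item Fix $z\ge1$ and $\gamma'\in(\gamma^*,\gamma)$, and let $\theta=-\frac14\gamma'n^{-2/3}$.
At $\alpha=1$ we have $p(1)=z$ and $H\ge0>\theta(1-\theta)$.
At $\alpha=1/(2z)$ we have $H=-(1+o(1))b/4<\theta(1-\theta)$ for large $n$.
So Eq.~\eqref{eq:foc} holds for some $\alpha\in(1/(2z),1)$.
Moreover $\liminf bz^2n^2\theta^2\ge(\gamma')^3/16>\chi$.
Lemma~\ref{lem:trap} gives an MLNE of cost $(1+o(1))(1-\beta)$.
For $z=1$, Eq.~\eqref{eq:opt_scalar} gives $\OPT=0$.

\item Fix $v>u(\gamma)$, and let $z=1+vn^{-1/3}/\sqrt\beta$ and $w=\sqrt\gamma+v$.
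Then $\OPT\le v^2n^{-2/3}$ and $n^{1/3}\sqrt b\,z\to w$.
Since $w\max\{\gamma/4,wv\}=\Phi_\gamma(v)>\sqrt\chi$, there is $\vartheta\in(-\gamma/4,wv)$ with $w|\vartheta|>\sqrt\chi$.
Let $\theta=\vartheta n^{-2/3}$.
For each fixed $\alpha$,
\[
n^{2/3}H\to\alpha w(\alpha w-\sqrt\gamma).
\]
Over $\alpha\in(0,1)$ this limit has infimum $-\gamma/4$ and supremum $wv$.
So there are two fixed values of $\alpha$ in $(0,1)$ between which Eq.~\eqref{eq:foc} has a solution for all large $n$.
As $bz^2n^2\theta^2\to w^2\vartheta^2>\chi$, Lemma~\ref{lem:trap} gives an MLNE of cost $1+o(1)$.
Now let $v$ decrease to $u(\gamma)$.

\item Take $m=d=1$, $\m X=X=\sqrt\beta/n$, $\m y=0$, $\m z=1$, $\lambda=1$ and $\bT=[1,n]$.
If the others play $1$, a learner who plays $x$ has attacked prediction $x(X+n-1+x)/(n+x^2)$.
This is at least its value $(n+X)/(n+1)$ at $x=1$ exactly when
\[
(1-X)x^2+(n+1)(n-1+X)x-n(n+X)\ge0 .
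\]
The left side vanishes at $x=1$ and increases on $\bT$.
The honest loss also increases in $x$.
So the all-ones profile is an MLNE, with cost at least $4\beta/9$.
If instead one learner plays $n$ and the others play $1$, then $0\le\m X^*\le2/(n+1)$.
The social cost is then at most $(n+1)\big(4\beta/(n+1)^2+\beta/n^2\big)\le6\beta/n$.\qedhere
\end{enumerate}
\end{proof}

At $\gamma=0$ the constant $1/u(\gamma)^2$ equals $1$ for balls and $(16/27)^{1/3}$ without constraints.
It diverges as $\gamma$ increases to $\gamma^*$.
The trap in part 1 exists for every fixed $z\ge1$, so it does not rely on the attacker's target being the true label.
Part 3 has a different cause, which resembles the volunteer's dilemma \citep{Diekmann85}: one learner could blunt the attack for everyone, but only at its own expense.

The next result shows that ordinary training can lead into a trap.

\begin{corollary}
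\label{cor:gradient}
Let $\beta=o(n^{-2/3})$.
In the ball and unconstrained classes, for large $n$, there is an instance in which the gradient flow $\dot{\bt}_i=-\nabla_{\bt_i}c_i$, started at zero, converges to an MLNE of cost at least $(1/9-o(1))\,n^{2/3}\,\OPT$.
\end{corollary}

\begin{proof}
Take $z=3n^{-1/3}/\sqrt b$ and $\lambda=kn^{-4/3}$, so that $\OPT\le9n^{-2/3}$.
The flow stays symmetric and has positive velocity at zero.
At a common model $\theta=\vartheta n^{-2/3}>0$ we have $\alpha=\vartheta^2/(1+\vartheta^2)$ and $\dot\theta=2(1-\beta)(1-\theta-H/\theta)$.
Both $p(1)$ and $p'(1)$ lie between $0$ and $\alpha z(1+2/k)+\theta$.
So $H/\theta\le\vartheta(3\vartheta+o(1))^2<0.9$ uniformly for $\vartheta\le0.45$, whereas $H/\theta\to9/4$ at $\vartheta=1$.
The flow therefore converges to a solution of Eq.~\eqref{eq:foc} with $\vartheta\in[0.45,1]$.
There $bz^2n^2\theta^2=9\vartheta^2>1.8>\chi$, and Lemma~\ref{lem:trap} applies.
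\end{proof}

\section{Robustness Analysis}
\label{sec:robust}

Learners need not reach a pure equilibrium, so we now consider all no-regret outcomes.
Throughout this section we work in the ball or unconstrained class.
We first show that these outcomes can be worse than any MLNE, and then show how to make all of them efficient.

Both upper bounds start from one dichotomy.
For any profile $\bt^o$, either $\alpha^o\le(1-\beta)/2$ and Lemma~\ref{lem:ridge} applies, or $\alpha^o>(1-\beta)/2$ and Lemma~\ref{lem:consensus}(1) bounds $Z$.
Thus, for every $\epsilon$-CCE,
\begin{equation}
\label{eq:dichotomy}
\sqrt{\E C}\le\frac{58\sqrt{C^o}}{1-\beta}+4\sqrt\epsilon
\qquad\text{or}\qquad
Z\le\frac{4C^o}{(1-\beta)^3}.
\end{equation}

\begin{theorem}[No-Regret Outcomes]
\label{thm:cce}
There are absolute constants $c_1,c_2>0$ such that, for all large $n$:
\begin{enumerate}
\item if $\beta\le1/n$, then $c_1n\le\PoA^{\mathrm{cce}}(n,\beta)\le c_2n$;
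\item if $\beta\ge120/n$, then $\PoA^{\mathrm{cce}}(n,\beta)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bound, we may assume the second alternative in Eq.~\eqref{eq:dichotomy}.
Let $\be=\bar\bt^o$.
We have $\|\m D_{-i}\be\|\le\|\m E\|_F\sqrt{q_{-i}(\be)}$ and $\sqrt q/(1+q)\le1/2$ for all $q\ge0$.
So Eq.~\eqref{eq:deviation} gives
\[
\sqrt{c_i(\be,\bt_{-i})}\le\|\br(\be)\|+\Big(1+\frac{\sqrt n}2\Big)\sqrt Z+\frac12\sqrt{\frac{n\beta}{1-\beta}}\sqrt{C(\bt)} .
\]
If $\beta\le1/n$, the first two terms are $O(\sqrt{nC^o})$ and the last coefficient is at most $1/\sqrt2$.
Lemma~\ref{lem:smooth} gives $\E C=O(nC^o)$.

For the lower bounds, use the scalar instance from the start of Section~\ref{sec:lower} with $z=\max\{1,\sqrt{120/(\beta n)}\}$.
Then $bz^2\ge120/n$ and $b(z-1)^2=O(1/n)$.
Let all learners play $U/\sqrt k$, where $U$ is a common uniform variable on $[0,1]$.
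We divide all costs by $1-\beta$.
As $\lambda\to0$, the attacked prediction tends boundedly to $z$, so the expected cost tends to $1-k^{-1/2}+O(1/n)$.
For large $n$ and small $\lambda$ it therefore lies in $[\frac12,1-\frac12k^{-1/2}]$.

A deviation $x$ outside $I=[\frac14k^{-1/2},2]$ is unprofitable because of its honest loss $(1-x)^2$ alone.
For $x\in I$, as $\lambda\to0$, the attacked prediction converges uniformly in $(x,U)$ to
\[
p=z+\frac{zU(\sqrt k\,x-U)}{U^2+x^2}.
\]
On the event $U\le x/2$ we have $p-1\ge\frac45z(\sqrt k-\frac12)U/x$.
Hence, for large $n$,
\[
b\,\E(p-1)^2\ge\tfrac2{75}\,bz^2\big(\sqrt k-\tfrac12\big)^2x\ge3x .
\]
For small enough $\lambda$, every $x\in I$ thus costs at least $(1-x)^2+2x\ge1$.
So this random profile is a CCE, and its social cost is at least $(1-\beta)/2$.
By Eq.~\eqref{eq:opt_scalar}, $\OPT\le120/n$, and $\OPT=0$ if $\beta\ge120/n$.
\end{proof}

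In these traps, a learner who adopts an accurate model is hit by an attack that was sized for much weaker models, and its prediction overshoots even the attacker's target.
An unused feature direction provides a way out.
A large weight on such a direction costs nothing on honest data, and it lets the attacker correct the overshoot cheaply.
With enough unused directions, a random one works whatever the other learners do.

\begin{theorem}[Overparameterization Restores Efficiency]
\label{thm:decoy}
Let $\bt_{\mathrm{LS}}$ be the minimum-norm least squares solution for $(\m X,\m y)$.
Suppose that $\dim\ker\m X\ge2n$, and that $\bT$ is either $\R^d$ or a ball with $R^2\ge\|\bt_{\mathrm{LS}}\|^2+8n\lambda/(1-\beta)$.
Then, for all $n\ge2$ and $\beta\in(0,1)$, every $\epsilon$-CCE satisfies
\[
\sqrt{\E C}\le58\sqrt{\frac{\OPT}{(1-\beta)^3}}+4\sqrt\epsilon .
\]
\end{theorem}

\begin{proof}
Normalize $\lambda=1$ and fix a profile $\bt^o$.
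It suffices to prove the bound with $C^o$ in place of $\OPT$, and we may assume the second alternative in Eq.~\eqref{eq:dichotomy}.
Let $d_0=\dim\ker\m X$ and $\Lambda^2=8n/(1-\beta)$.
Let $\bx$ be a uniformly random unit vector in $\ker\m X$, and put $\be=\bt_{\mathrm{LS}}+\Lambda\bx$.
Since $\bt_{\mathrm{LS}}\perp\ker\m X$, we have $\be\in\bT$.

Fix a profile $\bt$ and a learner $i$.
There is a subspace $W\subseteq\ker\m X$ of dimension $d_0-n+1\ge3$ that is orthogonal to every $\bt_j$ with $j\ne i$.
The symmetric matrix $\m A_{-i}$ is the identity on $W$, so $q_{-i}(\be)\ge\Lambda^2\|\Pi_W\bx\|^2$, where $\Pi_W$ is the orthogonal projection onto $W$.
The variable $\|\Pi_W\bx\|^2$ has the $\mathrm{Beta}(\frac{d_0-n+1}2,\frac{n-1}2)$ distribution, and hence
\[
\E\|\Pi_W\bx\|^{-2}=\frac{d_0-2}{d_0-n-1}\le2 .
\]
Let primes denote quantities of the profile $(\be,\bt_{-i})$.
As $\be$ minimizes the honest loss, $h'\le h$.
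By Lemma~\ref{lem:response}(1),(3) and $(\m K')^2\preceq\m K'$, we have $\|\m f_i'\|^2\le\|\m E'\|_F^2/(1+q_{-i}(\be))$.
Therefore
\[
\E\|\m f'_i\|^2\le\frac{2n}{\Lambda^2}\big(\|\bD\|+\sqrt h\big)^2=\frac{1-\beta}4\big(\|\bD\|+\sqrt h\big)^2 .
\]
Now $\m r_i(\be)=\bD-\m f_i'$ and $(1-\beta)\|\br(\be)\|^2\le C^o$.
Minkowski's inequality gives
\[
\sqrt{\E_{\be}c_i(\be,\bt_{-i})}\le\sqrt{C^o}+\tfrac32\sqrt Z+\tfrac12\sqrt{C(\bt)} .
\]
By Lemma~\ref{lem:smooth}, $\sqrt{\E C}\le2\sqrt{C^o}+3\sqrt Z+2\sqrt\epsilon\le8\sqrt{C^o/(1-\beta)^3}+2\sqrt\epsilon$.
\end{proof}

The condition on the kernel holds automatically if $d\ge m+2n$.
It can always be arranged by appending $2n$ zero columns to $\m X$, provided that the attacker can modify them at the same cost as the other features.
Appending such columns and enlarging $R$ cannot increase $\OPT$, so the guarantee also holds relative to the optimum of the original instance.
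We have not optimized the constants in this section.

\section{Conclusion}
\label{sec:conclusion}

We determined the price of anarchy of the exact multi-learner regression game.
For compact action spaces it is infinite once the attacked fraction passes $(4/n)^{2/3}$.
Below that threshold it has order $n$ for general convex sets, and order $n^{2/3}$, with an explicit constant, for balls.
We also showed that $2n$ unused features and a large enough norm bound make every no-regret outcome efficient, up to a factor independent of the number of learners.
Our results do not cover the critical value $\gamma=\gamma^*$.
They also place the worst mixed Nash equilibrium only between the bounds of Theorems~\ref{thm:main} and~\ref{thm:cce}, and its exact order remains open.

\end{document}
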